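# Sharp Settling-time Bounds for Fixed-time Integral Sliding Mode Control of a Robot Manipulator under a Speed-dependent Torque Limit

Claude

*Autonomous unpublished manuscript*

**Summary.** This paper determines how much torque fixed-time admittance tracking requires. The manipulator has known inertia and gravity terms, and its full state is measured. After gravity compensation, the torque may exceed the uncertainty bound by a continuous, positive, nondecreasing reserve $A(y)$, which depends only on the speed $y$. The reference has bounded speed and needs a torque uniformly below $A(0)$. It is also bounded, unless the inertia is periodic in the coordinates. Firstly, global fixed-time tracking is shown to be possible if and only if $T_A=\int_0^\infty dy/A(y)$ is finite. The torque may therefore grow much more slowly than the Coriolis forces. Then, for set points and every revolute manipulator with at least two joints, whose angles are not reduced modulo $2\pi$, the infimum of the guaranteed settling times over all causal controllers is shown to be exactly $2T_A$, whatever the inertia matrix. Finally, an explicit correction is given for moving references. The upper bounds are achieved by a nonsingular integral sliding mode controller whose nominal motion is planned from the initial state.

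## 1 Introduction

A robot that shares a task with a human partner has to yield to the contact force. Admittance control does this by turning the measured force into a reference trajectory, which an inner loop must track despite friction and the force itself. The intended compliance is obtained only after the tracking error has vanished. It is therefore useful to bound the settling time independently of the initial state, which is the purpose of fixed-time control [2].

Many controllers provide such a bound. In the work of Zuo [3] and of Van and Ceglarek [4], nonsingular fixed-time sliding surfaces are designed for second-order systems and for manipulators. In the work of Sun et al. [1], which is the starting point of this paper, such a surface is combined with integral sliding mode control (ISMC) [5] and an admittance law. Their Theorem 2 bounds the settling time by $T_{s2}+T_{r2}+T_n+\epsilon(\tau)$, a sum of three Lyapunov estimates and a term that is not computed.

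Sharper statements are known. In the work of Aldana-López et al. [6], the least upper bound of the settling time is found for a family of scalar systems and applied to second-order control. In the work of Muñoz-Vázquez et al. [7], the bound for a manipulator is a design parameter. In the work of Ding and Zhou [8], a nonsingular controller makes a perturbed second-order system settle at a prescribed instant.

These results concern particular controllers, and they shorten the time by raising the gains. Moreover, the designs in [1,8] cancel the drift, which for a manipulator is quadratic in the velocity. Integral conditions of Osgood type appear in Lyapunov characterizations of fixed-time stability [9] and in lower bounds on the gain needed for arrival [10]. However, they do not give the best time that a manipulator can achieve with a given torque. A recent review [11] lists the question of which deadlines a plant can meet as open.

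This paper answers that question for torque limits that depend on the speed, under Assumptions 1–3 below. The contributions are as follows:

1. Compared to [1], the settling-time bound is explicit, can be assigned arbitrarily, and has no term $\epsilon(\tau)$. In the computed-torque setting of [1], it is optimal for every reference, up to an arbitrarily small excess, among controllers whose feedback obeys the same limit (Corollary 1).
2. Compared to designs that cancel the drift, the torque needs no growth in the position error, and a reserve of order $y\ln^p y$ suffices exactly when $p>1$. To our knowledge, no necessary and sufficient growth condition was previously known for manipulators.
3. Compared to [6–8], the bound is sharp over all causal controllers that obey the limit. For set points, the optimal value is $2T_A$ for every revolute arm with $N\ge2$ joints. The proof rests on an estimate of how quickly an arm can be redirected when the available torque is far smaller than its Coriolis forces.

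Section 2 states the problem. Section 3 develops the controller and proves the bounds. Section 4 evaluates them for a two-link arm, and Section 5 concludes.

## 2 Problem formulation and preliminaries

### 2.1 Problem Formulation

Let $x\in\mathbb R^N$ be the joint vector, or any other global coordinates. Angles are not reduced modulo $2\pi$. After the known gravity vector has been compensated, the dynamics are

$$M(x)\ddot x+C(x,\dot x)\dot x=u+d(t,x,\dot x),\tag{1}$$

where $u$ is the remaining control torque and $d$ collects the friction and the human force. For any curve $z$, we write $\mathcal Lz=M(z)\ddot z+C(z,\dot z)\dot z$.

***Assumption 1***: $M$ is known, smooth and symmetric, with $M(x)\ge mI$ for some $m>0$. The matrix $C$ is formed from the Christoffel symbols of $M$. Both $x$ and $\dot x$ are measured.

We call $M$ *periodic* if $M(x+2\pi k)=M(x)$ for all $k\in\mathbb Z^N$. This holds for every revolute arm in joint coordinates, and for constant $M$.

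The Euclidean norm is $|\cdot|$. Velocities and torques at a point $x$ are measured by

$$\|v\|=(v^TM(x)v)^{1/2},\qquad \|u\|_*=(u^TM(x)^{-1}u)^{1/2}.$$

The speed is $y=\|\dot x\|$. Since $\dot M-2C$ is skew-symmetric,

$$y\dot y=\dot x^T(u+d).\tag{2}$$

***Assumption 2***: The uncertainty is Borel measurable and $\|d\|_*\le\rho(y)$, where $\rho\ge0$ is known and continuous. The control must satisfy

$$\|u\|_*\le\rho(y)+A(y),\tag{3}$$

where the reserve $A:[0,\infty)\to(0,\infty)$ is continuous and nondecreasing.

***Assumption 3***: The reference $x_r$ is $C^1$ with a locally absolutely continuous derivative. There are known constants $\nu$ and $\alpha$ with

$$\|\dot x_r\|\le\nu,\qquad \|\mathcal Lx_r\|_*\le\alpha<A(0).$$

If $M$ is not periodic, $x_r$ also stays in a known ball centred at the origin. The reference and its first two derivatives are available up to the present time only.

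The case $\nu=\alpha=0$ is that of *set points*. The tracking error is $e=x-x_r$.

### 2.2 Preliminaries

A controller is any causal rule for choosing $u$. It may be dynamic, time-varying or discontinuous. For discontinuous laws, $u$ denotes the input selected along the Filippov solution.

***Definition 1***: A controller *guarantees the time* $T$ if the following holds for every initial state and every admissible uncertainty and reference. A solution exists, and every maximal solution is defined on $[0,\infty)$, satisfies (3) almost everywhere, and has $e(t)=0$ for $t\ge T$. The infimum of such $T$ over all controllers is $T^*\in[0,\infty]$.

***Definition 2***: The closed loop is *fixed-time stable with bound* $T$ if it guarantees $T$ and is Lyapunov stable. The latter means that $\sup_t(|e|+|\dot e|)\to0$ as $|e(0)|+|\dot e(0)|\to0$, uniformly in $d$ and $x_r$.

Define

$$\theta(V)=\int_0^V\frac{dy}{A(y)},\qquad \ell(V)=\int_0^V\frac{y\,dy}{A(y)},\qquad T_A=\theta(\infty).\tag{4}$$

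Under $\dot y=\pm A(y)$, passing between rest and speed $V$ takes the time $\theta(V)$ and covers the length $\ell(V)$.

***Lemma 1***: If $T_A<\infty$, then $\ell(V)/V\to0$ and $\liminf V\ln V/A(V)=0$ as $V\to\infty$.

***Proof***. For $V\ge V_0$ we have $\ell(V)\le\ell(V_0)+V(T_A-\theta(V_0))$. Dividing by $V$ and taking $V_0$ large gives the first claim. If the second claim failed, then $A(V)\le cV\ln V$ for all large $V$, and $T_A$ would be infinite. ∎

We regard $M$ as a Riemannian metric. A *path* is a $C^1$, piecewise smooth curve $\gamma(s)$ with $\|\gamma'\|=1$. Its *curvature* is $\|\mathcal L\gamma\|_*$, and geodesics are the paths of zero curvature. For any curve $\gamma$, the reparametrization $z(t)=\gamma(s(t))$ satisfies

$$\mathcal Lz=\ddot s\,M\gamma'+\dot s^2\,\mathcal L\gamma.\tag{5}$$

The following classical facts will be used [12,13].

- **(G1)** Since $M\ge mI$, the metric is complete. Geodesics extend indefinitely, and any two points are joined by a shortest geodesic.
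- **(G2)** If $M$ is periodic, every nontrivial free homotopy class of loops in the torus $Q=\mathbb R^N/2\pi\mathbb Z^N$ contains a closed geodesic. Hence, for each standard basis vector $E_j$, there are a geodesic $\gamma_j$ and $b_j>0$ with $\gamma_j(s+b_j)=\gamma_j(s)+2\pi E_j$.
- **(G3)** The geodesic flow preserves the Liouville measure on unit tangent vectors. This measure is the product of the Riemannian volume and the uniform measure on directions.

## 3 Control design and stability analysis

### 3.1 Admittance Trajectory Shaping

As in [1], the reference is $x_r=x_d+\xi$, where $x_d$ is the desired trajectory and

$$k_{m_i}\ddot\xi_i+k_{b_i}\dot\xi_i+k_{k_i}\xi_i=f_{e_i},\qquad \xi_i(0)=\dot\xi_i(0)=0,$$

with positive coefficients. This filter is exponentially stable. If the measured force $f_e$ and $x_d,\dot x_d,\ddot x_d$ have known bounds, then so do $x_r,\dot x_r,\ddot x_r$. Assumption 3 then holds once $A(0)$ is large enough.

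For a nonredundant revolute arm with a Cartesian admittance law, the joint reference is obtained by inverse kinematics. The Jacobian must be uniformly invertible along the reference, but no condition is needed along the transient.

### 3.2 Design of the ISMC

A *plan* is a $C^1$ curve $z:[0,\infty)\to\mathbb R^N$, with locally absolutely continuous derivative, such that

$$z(0)=x(0),\qquad \dot z(0)=\dot x(0),\qquad \|\mathcal Lz\|_*\le A(\|\dot z\|)\ \text{ a.e.}\tag{6}$$

Enforcing a precomputed transient by an integral sliding mode is a known technique [14,15]. We take the nominal control $u_0=\mathcal Lz$ and the sliding variable

$$\sigma(t)=\dot x(t)-\dot x(0)-\int_0^tM(x)^{-1}\big(u_0-C(x,\dot x)\dot x\big)\,dt'.$$

The controller is

$$u=u_0+u_s,\qquad u_s=-\rho(y)\frac{M(x)\sigma}{\|\sigma\|}.\tag{7}$$

At $\sigma=0$, the term $u_s$ takes values in the ball $\|u_s\|_*\le\rho(y)$.

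***Lemma 2***: For every plan and every admissible $d$, the closed loop (1), (7) has exactly one solution, namely $x=z$. It satisfies (3).

***Proof***. The choice $x=z$, $u_s=-d$ is a solution with $\sigma\equiv0$.

Along any solution, $M\dot\sigma=u_s+d$. Consider the Lyapunov function $W=\frac12\sigma^TM\sigma$. Since $\sigma^Tu_s=-\rho\|\sigma\|$ and $\sigma^Td\le\rho\|\sigma\|$, we have

$$\dot W\le\tfrac12\sigma^T\dot M\sigma\le cW$$

on each compact interval of existence, for some constant $c$. As $W(0)=0$, it follows that $\sigma\equiv0$.

Therefore $x$ and $z$ solve $\mathcal Lx=u_0(t)$ with the same initial state. This equation is locally Lipschitz in the state, so $x=z$. Finally, (3) follows from (6) and $\|u_s\|_*\le\rho(y)$. ∎

It remains to find a fast plan that can be computed causally.

### 3.3 Steering Problem

Stopping the arm, accelerating it towards the target and stopping it again costs up to $3T_A$. To save one of these three terms, the arm must be redirected at a high speed $V$. By (5), the available curvature is then only $A(V)/V^2$, which may tend to zero.

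Paths of bounded curvature go back to Dubins [16], and qualitative controllability of conservative systems on compact manifolds is classical [17]. Here we need a bound on the length. The idea of following the volume of a reachable set in an incompressible flow is taken from Burago, Ivanov and Novikov [18]. In our problem, the control acts only on the direction of motion.

Throughout this subsection, $N\ge2$ and $M$ is periodic. All constants depend only on $M$.

Let $\Sigma=Q\times S^{N-1}$, with the standard product distance. A state $(x,n)\in\Sigma$ represents the position $x$ and the unit velocity $M(x)^{-1/2}n$. Let $\mu$ be the Liouville probability measure and $\|\cdot\|_1$ the norm of $L^1(\mu)$. Let $\varphi_s$ be the geodesic flow, $X$ its vector field, and $\nabla_n$ the gradient on the sphere.

The next lemma is a Poincaré inequality of the type studied by Jerison [19]. We include a direct proof.

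***Lemma 3***: There is $P>0$ such that every Lipschitz function $f$ on $\Sigma$ satisfies

$$\Big\|f-\int f\,d\mu\Big\|_1\le P\big(\|Xf\|_1+\|\nabla_nf\|_1\big).$$

***Proof***. By approximation in $W^{1,1}$, we may take $f$ smooth. Let $g(x)$ be the mean of $f(x,\cdot)$, regarded also as a function on $\Sigma$. The sphere is connected because $N\ge2$, so its Poincaré inequality gives

$$\|f-g\|_1\le c\|\nabla_nf\|_1.\tag{8}$$

By (G3), $\|f\circ\varphi_s-f\|_1\le s\|Xf\|_1$ and $\|(f-g)\circ\varphi_s\|_1=\|f-g\|_1$. Hence

$$\|g\circ\varphi_s-g\|_1\le s\|Xf\|_1+2c\|\nabla_nf\|_1.\tag{9}$$

Let $\Delta$ be the Riemannian diameter of $Q$. For fixed $x$, consider the map that sends $(s,n)\in[0,\Delta]\times S^{N-1}$ to the position of $\varphi_s(x,n)$. It is onto $Q$ by (G1), and its Jacobian is bounded uniformly in $x$ by compactness. With normalized Riemannian volume on $Q$, the area formula gives

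$$\Big\|g-\int g\,d\mu\Big\|_1\le\iint_{Q\times Q}|g(x')-g(x)|\,dx'dx\le c'\int_0^\Delta\|g\circ\varphi_s-g\|_1\,ds.$$

Since $\int g\,d\mu=\int f\,d\mu$, the claim follows from (8) and (9). ∎

***Lemma 4***: There are $K>0$ and $\kappa_0\in(0,1/3]$ with the following property. For $0<\kappa\le\kappa_0$, any $a\in\Sigma$ can be joined to any $b\in\Sigma$ by a path in $Q$ of curvature at most $\kappa$ and length at most $K\kappa^{-1}\ln(1/\kappa)$.

***Proof***. **i. A small ball can be steered to $b$.** Let $\gamma:[0,1]\to\mathbb R^N$ be a lift of the geodesic from $b'=\varphi_{-1}(b)$ to $b$. Take a state within distance $\delta$ of $b'$. There is a cubic polynomial $p$, with $p(1)=p'(1)=0$, such that $\gamma+p$ starts with the position and velocity of this state.

The $C^2$ norm of $p$ is $O(\delta)$. By periodicity, $\|\mathcal L(\gamma+p)\|_*=O(\delta)$ and the speed of $\gamma+p$ is $1+O(\delta)$, uniformly in $b$. For small $\delta$, reparametrization by arc length therefore gives a path to $b$ of length at most $2$ and curvature at most $c_1\delta$.

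For $\kappa_0$ small enough we may take $\delta=\kappa/c_1$. Set

$$f_0(a)=\max\{0,\,1-\operatorname{dist}(a,b')/\delta\}.$$

Every state with $f_0>0$ can be steered to $b$ as above. Since $\dim\Sigma=2N-1$, we have $\int f_0\,d\mu\ge c_2\kappa^{2N-1}$.

**ii. More than half of $\Sigma$ can be steered to $b$.** For piecewise constant $w(s)\in\mathbb R^N$ with $|w|\le\kappa$, let $a_w(s)$ solve

$$a_w'=X(a_w)+\big(0,(I-nn^T)w\big),\qquad a_w(0)=a.$$

Its position is a path with $\mathcal L\gamma=M^{1/2}(I-nn^T)w$, so its curvature is at most $\kappa$. Define

$$f(t,a)=\sup_w\ \max_{0\le s\le t}f_0(a_w(s)),\qquad H(t)=\int f(t,\cdot)\,d\mu.$$

Then $0\le f\le1$, and $f$ is nondecreasing in $t$. The controlled vector fields are uniformly bounded and uniformly Lipschitz. By Gronwall's inequality, $f$ is therefore Lipschitz in $(t,a)$ on bounded time intervals.

For constant $w$, concatenation of controls gives $f(t+s,a)\ge f(t,a_w(s))$. Differentiate at $s=0$, at a point where $f$ is differentiable, and maximize over $w$. By Rademacher's theorem we obtain, almost everywhere,

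$$\partial_tf\ge Xf+\kappa|\nabla_nf|,\qquad \partial_tf\ge0.\tag{10}$$

By (G3), $\int Xf\,d\mu=0$. Thus (10) implies, for almost every $t$,

$$\kappa\|\nabla_nf\|_1\le H',\qquad \|Xf\|_1=2\int\max\{Xf,0\}\,d\mu\le2H'.$$

Lemma 3 and $\kappa\le1$ now give

$$\|f-H\|_1\le3PH'/\kappa.\tag{11}$$

Suppose that $f(t_1,\cdot)$ vanishes on a set of measure at least $1/2$. By monotonicity, the same holds for all $t\le t_1$, and so $\|f-H\|_1\ge H/2$ for these $t$. Then (11) gives $H'\ge\kappa H/(6P)$, whence

$$1\ge H(t_1)\ge c_2\kappa^{2N-1}\exp\big(\kappa t_1/(6P)\big).$$

This is false for $t_1=K_1\kappa^{-1}\ln(1/\kappa)$, where $K_1$ is a large constant independent of $b$ and $\kappa\le\kappa_0$. For this $t_1$, the open set $\{f(t_1,\cdot)>0\}$ therefore has measure greater than $1/2$. By step i, each of its states can be joined to $b$ with length at most $t_1+2$.

**iii. The forward and backward sets meet.** Reversing a path preserves its curvature, and the map $(x,n)\mapsto(x,-n)$ preserves $\mu$. Apply step ii with the reversal of $a$ as the target. This shows that a set of measure greater than $1/2$ can be reached from $a$ with length at most $t_1+2$. It intersects the set found in step ii, which gives a path from $a$ to $b$ of length at most $2t_1+4$. ∎

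The path in Lemma 4 may miss the target by whole revolutions of the joints. Closed geodesics remove this error.

***Lemma 5***: There is $K'>0$ with the following property. For $0<\kappa\le\kappa_0$, any two positions $x_a,x_b\in\mathbb R^N$, with prescribed unit velocities, are joined by a path in $\mathbb R^N$ of curvature at most $\kappa$ and length at most

$$K'\big(|x_a-x_b|+\kappa^{-1}\ln(1/\kappa)\big).$$

***Proof***. Apply Lemma 4 repeatedly to join the two states in $Q$ through all $2N$ states $(\gamma_j(0),\pm\gamma_j'(0))$ from (G2). The length is $\Lambda\le(2N+1)K\kappa^{-1}\ln(1/\kappa)$. The lift starting at $x_a$ ends with the required velocity at a point $x_b-2\pi k$, where $k\in\mathbb Z^N$ and

$$2\pi|k|\le|x_a-x_b|+\Lambda/\sqrt m.$$

For each $k_j\ne0$, insert $|k_j|$ circuits of the closed geodesic at the state $(\gamma_j(0),\operatorname{sign}(k_j)\gamma_j'(0))$. This keeps the path $C^1$, preserves the curvature bound, and shifts the end point by $2\pi k_jE_j$. The new path ends at $x_b$ and has length $\Lambda+\sum_j|k_j|b_j$, which satisfies the stated bound. ∎

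### 3.4 Design of the Nominal Controller

Assume $T_A<\infty$, and write $y_0=\|\dot x(0)\|$ and $o=x_r(0)$. The plan first brings the arm to rest at $o$ by a time $L$, using construction i or ii. It then catches up with the reference by construction iii. For small initial errors, construction iv is used instead.

Geodesics of the inertia metric were proposed as fast paths by Shin and McKay [20], and an initial stopping phase is also used in [8].

**i. Any inertia matrix, with $L=3T_A$.** Follow the geodesic tangent to $\dot x(0)$ with $\dot y=-A(y)$. The arm stops at time $\theta(y_0)<T_A$. Take a geodesic from the stopping point to $o$, and let $D$ be its length.

If $2\ell(V)=D$ for some $V$, accelerate along this geodesic with $\dot y=A(y)$ up to $V$, then brake with $\dot y=-A(y)$. This takes $2\theta(V)<2T_A$.

Otherwise $2\ell(V)<D$ for all $V$. Choose $V$ with $D/V\le T_A-\theta(y_0)$, and insert an interval of constant speed $V$ between the acceleration and the braking.

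In both cases the total time is at most $3T_A$, and (5) gives (6).

**ii. Periodic inertia and $N\ge2$, with any $L>2T_A$.** For $V>y_0$, let $\kappa=\min\{\kappa_0,A(V)/V^2\}$. The motion has three parts:

1. Accelerate from $y_0$ to $V$ with $\dot y=A(y)$, along the geodesic tangent to $\dot x(0)$. If $y_0=0$, choose any direction.
2. At constant speed $V$, follow a path from Lemma 5 to the starting position and direction of part 3.
3. Brake with $\dot y=-A(y)$ along a geodesic of length $\ell(V)$ that ends at $o$.

By (5), part 2 needs a torque of norm at most $\kappa V^2\le A(V)$. Thus (6) holds throughout. Parts 1 and 3 together take $2\theta(V)-\theta(y_0)<2T_A$. Part 2 takes at most

$$\frac{K'}{V}\Big(|x(0)-o|+\frac{2\ell(V)}{\sqrt m}+\frac1\kappa\ln\frac1\kappa\Big).\tag{12}$$

Since $A(V)\ge A(0)$, we have

$$\frac1{V\kappa}\ln\frac1\kappa\le\max\Big\{\frac{\ln(1/\kappa_0)}{\kappa_0V},\ \frac{V}{A(V)}\ln\frac{V^2}{A(0)}\Big\}.$$

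By Lemma 1, expression (12) tends to zero along a sequence $V\to\infty$. In other words, finiteness of $T_A$ absorbs the logarithm in Lemma 4. Choose $V$ so that (12) is at most $L-2T_A$.

**iii. Catching up with the reference.** Hold the arm at $o$ until time $L$. For a set point, it simply remains there. Otherwise choose $\lambda>1$ and $\beta>0$ with

$$\lambda^2\alpha+\beta\nu\le A(0).\tag{13}$$

This is possible because $\alpha<A(0)$. Replay the recorded reference as $z(t)=x_r(\psi(t))$, where $\psi(L)=\dot\psi(L)=0$.

First take $\ddot\psi=\beta$ for the time $1/\beta$. At the end of this interval $\dot\psi=1$, and the lag $t-\psi$ equals $L_1=L+1/(2\beta)$.

Next let $\dot\psi-1$ be a triangular or trapezoidal pulse with slopes $\pm\beta$, height capped at $\lambda-1$, and area $L_1$. Its duration is at most $L_1/(\lambda-1)+(\lambda-1)/\beta$. Afterwards set $\psi(t)=t$. Hence $z=x_r$ for $t\ge L+T_c(L)$, where

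$$T_c(L)=\frac{L+1/(2\beta)}{\lambda-1}+\frac\lambda\beta.\tag{14}$$

Throughout, $\psi(t)\le t$, so the plan is causal. Also $0\le\dot\psi\le\lambda$ and $|\ddot\psi|\le\beta$. Equations (5) and (13) then give $\|\mathcal Lz\|_*\le A(0)$, which implies (6).

**iv. Small initial errors.** Let $p$ be the cubic on $[0,T_A]$ with

$$p(0)=e(0),\qquad \dot p(0)=\dot e(0),\qquad p(T_A)=\dot p(T_A)=0,$$

extended by zero, and put $z=x_r+p$. With $\varepsilon_0=|e(0)|+|\dot e(0)|$, the quantities $p,\dot p,\ddot p$ are $O(\varepsilon_0)$.

By Assumption 3, the reference lies in a fixed compact set, modulo periods if $M$ is periodic. Its first two derivatives are uniformly bounded. Hence $\|\mathcal Lz\|_*\le\alpha+c\varepsilon_0$ for $\varepsilon_0\le1$, with $c>0$ independent of the reference. We use this plan whenever $\varepsilon_0\le\min\{1,(A(0)-\alpha)/c\}$. It then satisfies (6).

***Theorem 1***. Let Assumptions 1–3 hold and let $T_A<\infty$. Take $L=3T_A$ or, if $N\ge2$ and $M$ is periodic, any $L>2T_A$. Then the system (1) with the controller (7) and the above plan is fixed-time stable with bound

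$$T=L+T_c(L).$$

For set points, the bound is $T=L$. The control is bounded along every solution.

***Proof***. The plan is causal and satisfies (6). By Lemma 2, $x=z$ and (3) holds. Constructions i–iii give $z=x_r$ from the stated time onwards, and construction iv does so from $T_A<L$. For small initial errors we have $e=p$, which proves Lyapunov stability. The speed is continuous on $[0,T]$ and at most $\nu$ afterwards. Hence (3) bounds $u$. This completes the proof.

**Remark 1.** Replace $A$, $\beta$ and $L$ by $kA$, $k\beta$ and $L/k$, with $k\ge1$. This preserves (13) and divides the bound by $k$. Any deadline can therefore be assigned without changing the growth rate of the reserve.

**Remark 2.** Suppose in addition that $\ell(\infty)=\infty$, as holds whenever $A$ grows at most quadratically. For $N\ge2$ and periodic $M$, Theorem 1 then holds with $L=2T_A$ itself. If $y_0>0$, choose $V$ so that (12) is at most $\theta(y_0)$. If $y_0=0$, construction i takes less than $2T_A$.

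### 3.5 Optimality of the Settling Time

For $T_A<\infty$, we measure the motion of the reference by

$$\eta=\max\Big\{\frac{\alpha}{A(0)},\ \frac{\nu}{A(0)T_A}\Big\}.$$

***Theorem 2***. Let Assumptions 1–3 hold.

(a) We have $T^*\ge2T_A$, and fixed-time tracking under (3) is possible if and only if $T_A<\infty$. Even for a single reference known in advance, no controller guarantees a time below $2T_A-\theta(\nu)$.

(b) Let $N\ge2$, let $M$ be periodic and let $T_A<\infty$. For set points,

$$T^*=2\int_0^\infty\frac{dy}{A(y)}.$$

For moving references with $\eta\le1/8$,

$$2T_A\le T^*\le(2+8\sqrt\eta)\,T_A.$$

(c) For set points and any $M$, we have $2T_A\le T^*\le3T_A$. If $N=1$, then $T^*=3T_A$.

***Proof***. **(a)** Fix a reference, and suppose that a controller guarantees $T$ for it. Let $r=|x_r(T)|$, $D>3r$ and $\varepsilon>0$. Choose a continuous function $\chi:\mathbb R^N\to[-1,1]$ that equals $-1$ for $|x|\ge2D/3$ and $1$ for $|x|\le D/3$. The uncertainty

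$$d=\chi(x)\rho(y)\frac{M(x)\dot x}{\max\{y,\varepsilon\}}$$

is continuous and admissible. It resists the motion far from the origin and assists it near the origin.

Put $\Phi(y)=\theta(\max\{y,\varepsilon\})-\theta(\varepsilon)$. By (2) and (3), almost everywhere,

$$\frac{d}{dt}\Phi(y)\le1\ \text{ if }|x|\ge\tfrac{2D}3,\qquad \frac{d}{dt}\Phi(y)\ge-1\ \text{ if }|x|\le\tfrac D3.\tag{15}$$

Start from rest with $|x(0)|=D$, and let $V_D=\sqrt m\,(D/3-r)/T$.

Before $|x|$ first equals $2D/3$, the arm covers a Euclidean distance of at least $D/3$ in a time of at most $T$. Its speed therefore reaches $V_D$. By (15), this interval lasts at least $\Phi(V_D)$.

After the last time before $T$ at which $|x|=D/3$, the arm remains in $|x|\le D/3$ up to time $T$ and covers a distance of at least $D/3-r$. Its speed is again at least $V_D$ at some instant, whereas $y(T)\le\nu$. By (15), this interval lasts at least $\Phi(V_D)-\Phi(\nu)$.

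The two intervals are disjoint, so $T\ge2\Phi(V_D)-\Phi(\nu)$. Letting $D\to\infty$ and $\varepsilon\to0$ gives $T\ge2T_A-\theta(\nu)$.

The reference $x_r\equiv0$ is always admissible, and for it $\nu$ may be replaced by $0$. Thus $T^*\ge2T_A$. Theorem 1 shows that $T_A<\infty$ is sufficient.

**(b)** For set points, combine (a) with Theorem 1 and let $L\downarrow2T_A$.

For $0<\eta\le1/8$, take $\lambda=(2\eta)^{-1/2}\ge2$ and $\beta=1/(2\eta T_A)$. Each term on the left of (13) is then at most $A(0)/2$. Since $\lambda-1\ge\lambda/2$, formula (14) gives

$$T_c(2T_A)\le\sqrt{2\eta}\,\big(2(2+\eta)+1\big)T_A<8\sqrt\eta\,T_A.$$

The upper bound follows by letting $L\downarrow2T_A$.

**(c)** The two inequalities follow from (a) and Theorem 1. Let $N=1$ and use arc length as the coordinate, so that $M=1$. Take the set point $0$, the initial state $(D,V)$ with $D,V>0$, and $d=\chi(x)\rho(|\dot x|)$. Here $\chi:\mathbb R\to[-1,1]$ is continuous, equals $1$ for $x\ge2D/3$, and equals $-1$ for $x\le D/3$.

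Extend $\theta$ as an odd function. By (3), $\frac d{dt}\theta(\dot x)\ge-1$ when $x\ge2D/3$, and $\frac d{dt}\theta(\dot x)\le1$ when $x\le D/3$.

Suppose that $T$ is guaranteed. Before $x$ first equals $2D/3$, the velocity must fall from $V$ to $-D/(3T)$ or below. After $x$ last equals $D/3$, it must rise from $-D/(3T)$ or below to zero. Hence

$$T\ge\theta(V)+2\theta\big(D/(3T)\big).$$

Letting $V,D\to\infty$ gives $T\ge3T_A$. This completes the proof.

We now return to the setting of [1].

***Corollary 1***. Consider $\ddot x=\Xi u+\Gamma+\Psi$, where $\Xi(x)$ is known and invertible, $\Gamma(x,\dot x)$ is known, and $|\Psi|\le\rho$. Let the state be measured, and let $x_r$ be any $C^2$ reference whose present value and first two derivatives are available. Write

$$u=\Xi^{-1}(\ddot x_r-\Gamma+v),$$

and require $|v|\le\rho+A(|\dot e|)$, with $A$ as in Assumption 2. Then fixed-time tracking is possible if and only if $T_A<\infty$. The infimum of the guaranteed times is $2T_A$ for $N\ge2$ and $3T_A$ for $N=1$. For every larger $T$, the proposed ISMC is fixed-time stable with bound $T$.

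***Proof***. The error satisfies $\ddot e=v+\Psi$. This is (1) with the periodic inertia $M=I$ and the set point $0$, so Theorems 1 and 2 apply. ∎

**Remark 3.** The divergence of $T_A$ rules out fixed-time tracking even if the initial position is restricted. In the proof of (a), take $\chi\equiv1$ and let the initial speed tend to infinity. This gives $T\ge T_A-\theta(\nu)$.

**Remark 4.** Construction ii identifies the optimal time, but its path is obtained by an existence argument and may involve very high speeds and many revolutions. Construction i requires only the computation of two geodesics, and for set points its bound is at most $3/2$ times the optimum. Neither construction enforces joint or workspace limits, and the law (7) is discontinuous, as in [1].

## 4 Example and results

Consider the two-link arm of [1], with masses $1.5$ kg and $1$ kg and link lengths $0.3$ m. In joint coordinates,

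$$M(q)=\begin{bmatrix}0.315+0.18\cos q_2&0.09+0.09\cos q_2\\0.09+0.09\cos q_2&0.09\end{bmatrix}.$$

This matrix is periodic. Its determinant is at least $0.01215$ and its trace is at most $0.585$, so Assumption 1 holds with $m=0.02$. Table 1 evaluates Theorem 2 for several reserves. The entries are exact integrals, and no simulation is involved.

**Table 1.** Optimal settling time for set points ($a,k>0$).

| Reserve $A(y)$ | $T^*$ |
|---|---|
| $k(1+y)\,(1+\ln(1+y))^p$, $0\le p\le1$ | $\infty$ |
| $k(1+y)\,(1+\ln(1+y))^p$, $p>1$ | $\dfrac{2}{k(p-1)}$ |
| $a+ky^p$, $p>1$ | $\dfrac{2\pi\,a^{1/p-1}k^{-1/p}}{p\sin(\pi/p)}$ |

For example, $A(y)=20+50y^{5/3}$ gives $T^*\approx0.114$ s. This value is attained by Remark 2, while construction i guarantees $0.172$ s.

At $q_2=\pi/2$ and $\dot q=(\omega,0)^T$, the centrifugal torque of this arm is $(0,\,0.09\,\omega^2)^T$. For constant $\rho$ and the reserve just given, it exceeds the whole limit (3) when $\omega$ is large. The arm thus settles in fixed time although its drift cannot be cancelled.

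## 5 Conclusions

For a manipulator with a known model, measured state and a speed-dependent torque limit, fixed-time tracking of the references in Assumption 3 is possible exactly when $\int_0^\infty dy/A(y)$ converges. For set points and revolute arms with at least two joints, the optimal settling time is twice this integral, independently of the inertia, and an ISMC comes arbitrarily close to it. In the computed-torque setting of [1], with the limit placed on the feedback term, the same value is optimal for every reference when $N\ge2$.

Under the limit on the torque itself, the exact optimum for moving references and for nonperiodic inertia remains open. It would also be useful to know whether a memoryless feedback can achieve the same times.
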